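# Lower Bounds for Set-or-Chain Cycle Canceling in Graphs with Unit Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg, Kaplan, Hed and Tarjan (STACS 2015) gave a cycle canceling algorithm for minimum cost flow with unit capacities. It performs $O(m^{1/2})$ iterations per cost scale, each of which raises the potentials of a set or eliminates a chain. They left open whether it matches the $O(n^{2/3})$ bound of the blocking flow method on simple graphs.

We show that it does not, however ties are broken. A scale can take $\Omega(m^{1/2})$ iterations at every density. The total bound of $O(m^{1/2}\log(nC))$ iterations is attained for $m\le(n/\log n)^2$ and largest cost $C=\Theta(n)$. A better choice of sets is not enough: a construction from point–line incidences forces $\Omega(\min(m^{1/2},n^{4/5}))$ iterations as long as the algorithm keeps its preference for long chains. Changing both the sets and the preference gives $O(\min(m^{1/2},n^{2/3}))$ iterations per scale. This is optimal for a single scale, in a model of cost scaling that includes both cycle canceling and blocking flows.

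**Keywords and phrases** minimum cost flow, unit capacity, cycle canceling, cost scaling, lower bounds

## 1 Introduction

In the *unit capacity minimum cost flow (UMCF)* problem we seek a cheapest circulation in a directed graph with $n$ vertices and $m$ arcs of capacity one. Costs are integers of absolute value at most $C$. We consider simple graphs, assume $n\le m\le n^2$, and write $\lambda=\min(m^{1/2},n^{2/3})$.

Gabow and Tarjan [6] solved UMCF in $O(\lambda m\log(nC))$ time. Goldberg, Kaplan, Hed and Tarjan [9] proved the same bound for the blocking flow algorithm of [10]. Building on Goldberg's shortest path algorithm [7], they also designed a cycle canceling algorithm, which has a feasible circulation after every iteration. They bounded its running time by $O(m^{3/2}\log(nC))$ and left the $O(mn^{2/3}\log(nC))$ bound open [9, Section 4].[^1]

Other methods are now asymptotically faster. For polynomially bounded data they take $m^{1+o(1)}$ time [2], or $n^{2+o(1)}$ time by combinatorial means [11], and a recent preprint announces near-linear time [13]. Our subject is the limit of the elementary methods of [9]. The closest earlier lower bounds that we know concern the number of phases of maximum flow algorithms with small capacities [4, 5]. For unit capacities these bounds cannot exceed order $n^{2/3}$.

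In this paper we settle the question of [9]. Its algorithm repeatedly chooses between a *set* and a *chain*, and the answer depends on the selection rule. We obtain the following results.

- The rule of [9] can take $\Omega(m^{1/2})$ iterations in one scale at every density, even with $C=4$. On dense graphs this is $\Omega(n^3)$ time. For $m\le(n/\log n)^2$ and $C=\Theta(n)$ the worst case is $\Theta(m^{1/2}\log(nC))$ iterations, so even the logarithm in the analysis of [9] is needed (Section 3).
- Every rule that takes a long chain whenever the rule of [9] would do so can take $\Omega(\min(m^{1/2},n^{4/5}))$ iterations, with $C=3$, whatever sets it uses (Section 4).
- A rule that changes both the set and the preference runs in $O(\lambda m\log(nC))$ time. Its worst case is $\Theta(\lambda\log(nC))$ iterations (Section 5).
- A single scale can require $\Omega(\lambda)$ rounds of any method that stays $O(\epsilon)$-optimal and raises excesses the most and deficits the least. With capacities up to $U$ the bound is $\Omega(\min(n,(mU)^{1/2},n^{2/3}U^{1/3}))$, the factor in the upper bound stated in [9] (Section 6).

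All the lower bounds hold for every way of breaking ties. We do not know whether $4/5$ is the right exponent in the second result.

[^1]: All statements about the algorithm refer to the conference paper [9]. We did not have the full text of the journal version [8].

## 2 Definitions and Notation

We follow the notation of [9]. A network is *simple* if at most one input arc joins any two vertices. Capacities are one except in Section 6, and all flows are integral. Each input arc has a reverse arc of capacity zero and opposite cost. A *pseudoflow* obeys the capacities but may leave vertices with more inflow than outflow (*excesses*) or less (*deficits*). A *circulation* has neither.

Potentials $p$ define reduced costs $c_p(v,w)=c(v,w)-p(v)+p(w)$. A pseudoflow is *$\epsilon$-optimal* if $c_p\ge-\epsilon$ on all residual arcs. Cost scaling starts with zero flow, zero potentials and $\epsilon=2^{\lceil\log C\rceil}$. Each *scale* halves $\epsilon$ and then turns a $2\epsilon$-optimal circulation into an $\epsilon$-optimal one. The method stops once $\epsilon<1/n$.

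The *length* of an arc is $\ell=\lfloor c_p/\epsilon\rfloor+1$. A residual arc is *admissible* if $\ell\le0$ and *bad* if $\ell=-1$. We denote the number of bad arcs by $k$. To *raise* a vertex by one unit is to add $\epsilon$ to its potential. This adds one to the lengths of its entering arcs and subtracts one from the lengths of its leaving arcs.

The cycle canceling algorithm iterates while $k>0$. An *iteration* first cancels admissible cycles until none remain. It then computes $\operatorname{depth}(v)$, the largest number of bad arcs on an admissible path ending at $v$. No admissible arc leaves $S_j=\{v:\operatorname{depth}(v)\ge j\}$. The iteration ends with one of two steps.

- A *set step* raises by one unit a set that no admissible arc leaves.
- A *chain step* takes an admissible path, the *chain*, from a vertex $a$ to a vertex $z$, with $\operatorname{depth}(z)$ bad arcs. It pushes one unit along the chain and computes residual distances $\delta$ from $z$ under the lengths $\max(\ell,0)$. It raises each $v$ by $\max(0,\delta(a)-\delta(v))$ units and returns the unit from $z$ to $a$ along an admissible path.

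In the *monotone variant* of the chain step [9, Section 4.1], the reverse of a chain arc gets length 1 if that arc was bad and 0 otherwise. The return path may use such a reverse arc if its new reduced cost is at most $\epsilon$. Our results hold for both variants.

We use three facts from [9, Section 4]. An iteration takes $O(m)$ time and creates no bad arcs. After a set step, no arc entering the set is bad. After a chain step, no arc of the chain is bad.

A selection rule is *chain-first* if, whenever some vertex has depth at least $\sqrt k$, it makes a chain step to such a vertex. The *original rule* of [9] is chain-first. When there is no such vertex it raises $S_j$, where $j$ maximizes the number of bad arcs whose head has depth exactly $j$.

## 3 The Original Rule

We show that the original rule can take $\Omega(m^{1/2})$ iterations in each of many scales.

▶ **Theorem 1.** *For all $d\ge1$ and $s\ge2$ there is a simple network with $O(ds)$ vertices, $O(d^2+ds)$ arcs and $C=2^s$ on which every execution of the original rule takes exactly $2d+1$ iterations in each of the first $s$ scales.*

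For $s\le n$, the choice $d=\lfloor\min(m^{1/2},n/s)\rfloor$ gives $O(n)$ vertices, $O(m)$ arcs and $\Omega(\min(m^{1/2}\log C,\,n))$ iterations. The cases $s=2$ and $s=\lceil\log n\rceil$ give the bounds in the introduction. A constant fraction of these iterations scan $\Omega(d^2)$ bad arcs to compute depths, so each of the $s$ scales takes $\Omega(d^3)$ time.

Lemma 2 gives conditions that force a slow scale. Lemma 3 shows that one network meets them repeatedly.

### 3.1 Sweeps

Consider the start of a scale and a *height* function $h:V\to\{0,\dots,D\}$. Call a residual arc $(v,w)$ *tight* if $h(w)=h(v)-\ell(v,w)$. Let $b_j$ be the number of bad arcs whose head has height $j$.

▶ **Lemma 2.** *Suppose that the residual graph is acyclic and the following conditions hold.*

- *(a) Every residual arc $(v,w)$ has $h(w)\ge h(v)-\ell(v,w)$.*
- *(b) Every vertex $v$ of positive height ends a path of tight arcs that starts at height 0. All arcs of this path except possibly the last are admissible. The last is also admissible if $v$ is the head of a bad arc.*
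- *(c) We have $b_1<\dots<b_D$ and $b_j\ge2j$ for all $j$.*

*Then under the original rule the scale consists of exactly $D$ set steps, and it raises each $v$ by $h(v)$ units.*

**Proof.** In *state $j$* the flow is unchanged and each $v$ has been raised by $h(v)-g(v)$ units, where $g=\min(h,j)$. The scale starts in state $D$. Suppose that it has reached state $j$. The current length of $(v,w)$ is
$$[\ell(v,w)+h(w)-h(v)]+g(v)-g(w),$$
where $\ell$ is the initial length. The bracket is nonnegative by (a), and zero on tight arcs. So $g$ never decreases along an admissible arc and increases along a bad arc. Hence $\operatorname{depth}(v)\le g(v)$.

If $h(v)\ge j$, or if $v$ is the head of a bad arc, then $g$ grows by 0 or 1 on every arc of the path in (b). This path is now admissible and has $g(v)$ bad arcs, so $\operatorname{depth}(v)=g(v)$. In particular $S_j=\{v:h(v)\ge j\}$.

An initially bad arc $(v,w)$ has $h(w)>h(v)$, so it is still bad exactly when $h(w)\le j$. If $j=0$ the scale is over. Otherwise $k=b_1+\dots+b_j>j^2$, and the rule makes a set step. By (c) it raises $S_j$, which gives state $j-1$. ◀

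### 3.2 The Comb Network

A sweep spreads out the potentials of the heads of the bad arcs. To use the same arcs again, we realign their heads during the next scale, while another part of the network is swept.

Let $D=2d+1$, and let $\epsilon_i=2^{s-i}$ be the value of $\epsilon$ in scale $i$. The network has four disjoint *blocks*, one for each pair $(e,o)\in\{1,2\}\times\{0,d\}$. For block $(e,o)$, scale $i$ is *idle* if $i<e$. Otherwise it is *combing* if $i-e$ is even and *resetting* if $i-e$ is odd. The block has three parts.

- The *dense part* has vertices $u_1,\dots,u_{2D}$ and $w_2,\dots,w_{d+1}$. It has an arc $(u_a,w_l)$ of cost $-2\epsilon_e$ whenever $a\le2(o+l)$.
- The *spine* is a concatenation of paths $P_1,\dots,P_s$. The path $P_i$ has $0$, $o$ or $D$ arcs according as scale $i$ is idle, combing or resetting. Its arcs cost $-\epsilon_i-1$. The last vertex of the spine has an arc of cost $-1$ to every $u_a$.
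- For each combing scale $i\le s$, *comb $i$* is a path from the last vertex of $P_i$ through new vertices $v_{i,1},\dots,v_{i,d+1}$. Its arcs cost $-\epsilon_i-1$. For $2\le l\le d+1$ we add a *tooth* $(v_{i,l},w_l)$ of cost $-2\epsilon_e+2\epsilon_i-1$.

The network is simple and acyclic, has the size stated in Theorem 1, and has $C=2\epsilon_1=2^s$.

We define heights for scale $i$ in each block. The height is zero on $P_1,\dots,P_{i-1}$ and their combs. Starting from zero, it grows by one along each arc of $P_i$ and of comb $i$, if that comb exists. It equals the number of arcs of $P_i$ on the rest of the spine, on the later combs and on all $u_a$. Finally, $h(w_l)$ is $0$, $o+l$ or $D-(2l-3)$ according as the scale is idle, combing or resetting.

▶ **Lemma 3.** *For $1\le i\le s$, these heights satisfy the conditions of Lemma 2 at the start of scale $i$.*

**Proof.** We use induction on $i$. By Lemma 2 the earlier scales left the flow at zero and raised each vertex by its heights in those scales. This determines the current lengths.

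An arc of $P_{i'}$ or of comb $i'$ has reduced cost $-\epsilon_{i'}-1$ if $i'\ge i$, and $-1$ if $i'<i$. So its length is $-1$ if $i'=i$ and 0 otherwise. Arcs entering the $u_a$ have reduced cost $-1$ and length 0. All these arcs are tight.

A dense arc entering $w_l$ has length 0 in an idle scale. It begins a combing scale $i$ with reduced cost $-2\epsilon_i$ and length $-1$, and ends it with reduced cost $(l-2)\epsilon_i=(2l-4)\epsilon_{i+1}$. It therefore begins the following resetting scale with length $2l-3$, and is tight there. It ends that scale with reduced cost $-\epsilon_{i+1}=-2\epsilon_{i+2}$, as required for the next combing scale.

If $i'\ge i$, then comb $i'$ has so far been raised exactly as the $u_a$ have. The reduced cost of its tooth into $w_l$ thus exceeds that of the dense arcs into $w_l$ by $2\epsilon_{i'}-1$.

- For $i'>i$ this difference lies in $[0,\epsilon_i)$. The dense arcs have reduced costs divisible by $\epsilon_i$, so the tooth has the same length as they do.
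- For $i'=i$ the tooth has reduced cost $-1$ and length 0, and it is tight.

A comb is never raised after its own scale. So teeth of earlier combs have nonnegative length, and their tails have height 0.

These lengths give (a). For (b), follow the spine and then a comb or an arc into some $u_a$. To reach $w_l$, finish with the tooth of comb $i$ in a combing scale, and with a dense arc in a resetting scale. In the latter case no bad arc enters $w_l$.

For (c), exactly two blocks are combing, with $o=0$ and $o=d$. Each height $j\in\{2,\dots,D\}$ holds exactly one of their vertices $w_l$. This vertex receives $2j$ bad dense arcs and a number of bad teeth that does not depend on $j$. The spines and combs of these two blocks contribute two bad arcs at each height $1,\dots,d+1$ and one at each greater height. A resetting block contributes one at each positive height. Hence $b_1\ge2$, $b_j\ge2j$ and $b_{j+1}>b_j$. ◀

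Lemmas 2 and 3 prove Theorem 1.

## 4 Chain-First Rules

Section 3 exploits a poor choice of sets. We now show that chain steps alone can exceed the $n^{2/3}$ bound.

▶ **Theorem 4.** *For every odd $q\ge3$ there is a simple network with $O(q^5)$ vertices, $O(q^8)$ arcs and $C=3$ on which, in every execution of every chain-first rule, the first scale consists of exactly $q^4$ chain steps.*

Taking $q=\Theta(\min(m^{1/8},n^{1/5}))$ gives $\Omega(\min(m^{1/2},n^{4/5}))$ iterations.

A fixed simple acyclic graph contains $T$ arc-disjoint paths of $T$ arcs each only if $T=O(n^{2/3})$; see the count in Lemma 9. So the topological order must change while the bad arcs survive. We place most of the arcs used by chains on lines in a grid. At any time, the lines of one slope are joined end to end through a few *hubs*. Once these lines are used up, raising a new set of hubs joins the lines of the next slope.

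The grid is the incidence configuration of Elekes [3]. Ordered path systems with the same number of incidences give lower bounds for online reachability preservers [1].

### 4.1 The Grid Network

We specify lengths in $\{-1,0,1,2\}$ and give an arc of length $\ell$ the cost $2\ell-1$. The first scale has $\epsilon=2$, so these are indeed its lengths. Reduced costs stay odd during this scale, so the reverse of an arc of length $\ell$ has length $1-\ell$.

Let $\tau=q^2$, and identify each $t\in\{1,\dots,\tau\}$ with a pair $(t_0,t_1)\in\{1,\dots,q\}^2$. A *wide cell* consists of $\tau$ numbered vertices and a *narrow cell* of $q$. We route $\tau$ paths, called *lanes*, through a sequence of cells with consecutive indices $x$. Lane $t$ visits vertex $t$ of a wide cell, and vertex $t_{x\bmod2}$ of a narrow cell of index $x$. Its vertices in two consecutive cells determine $t$, so the lanes are arc-disjoint.

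The *grid* has a cell $Z(x,y)$ of index $x$ for all $0\le x\le q$ and $-q^3<y\le q^3$. The cell is wide if $x\in\{0,q\}$ and narrow otherwise. There are $\tau$ *stages*, which will run in the order $j=\tau,\dots,1$. For $1\le i\le jq$, *line $i$* of stage $j$ is the sequence of cells $Z(x,i-jx)$, $x=0,\dots,q$.

Every vertex outside the grid belongs to a single stage. Stage $j$ has a source $\sigma$, vertices $a_1,\dots,a_\tau$, a wide cell $R_0$, narrow cells $R_1,\dots,R_\tau$, and hubs $h_0,\dots,h_{jq}$. Let
$$\alpha_t=\tau-3-\lfloor(t-1)/2\rfloor\quad(t<\tau),\qquad \alpha_\tau=\alpha_{\tau-1}=(\tau-3)/2 .$$
Lane $t$ of stage $j$ has three parts.

1. Its *ramp* passes through $\sigma,a_t,R_{\alpha_t-2},\dots,R_0$ and has $\alpha_t$ arcs.
2. It continues through $h_0$, line 1, $h_1$, line 2, and so on, up to line $jq$ and $h_{jq}$.
3. It then enters a *tail*, a path on new vertices that finishes at the *end* $z_t$. The tail has three arcs if $t<\tau$ and two if $t=\tau$, not counting the arc from $h_{jq}$.

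Lane arcs have length $-1$, except that arcs leaving a hub have length 1. In stage $\tau$ we instead give length 0 to all lane arcs that enter or leave a hub. Put $L_j=(j+1)\tau$ for $j\ge1$ and $L_0=0$. The number of arcs of lane $t$ that touch no hub is
$$L_{j,t}=L_j-\lfloor(t-1)/2\rfloor .$$

Stage $j$ has three more kinds of arcs.

- There is a *return arc* $(z_t,\sigma)$ of length 2 for every $t$.
- There are $\beta_j$ *ballast arcs* of length $-1$ from a set $X_j$ to a set $Y_j$. Each of these sets consists of $2q^3$ new vertices.
- There are *trigger arcs* of length 1 from $z_\tau$ to all vertices of $Y_j$ and, if $j>1$, to all hubs of stage $j-1$.

The ballast adjusts $k$ so that only the longest chains qualify. Let $\eta_j=((j-1)q+1)\tau$ be the number of lane arcs entering hubs of stage $j-1$, with $\eta_1=0$. Define $\beta_j$ by
$$\beta_j+\eta_j+\sum_{t=1}^{\tau}L_{j,t}=L_j^2-L_{j-1}^2. \tag{1}$$
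The right side lies between $(2j+1)\tau^2$ and $(2j+2)\tau^2$. The sum is at most $(j+1)\tau^2$, and $\eta_j\le j\tau^2$. Hence $0\le\beta_j\le4\tau^3=|X_j||Y_j|$, and the ballast arcs can be chosen distinct.

Grid arcs of different stages join different pairs of cells, so the network is simple. The grid has $O(q^5)$ vertices. Each stage adds $O(q^3)$ vertices and $O(q^6)$ arcs.

### 4.2 Forced Chains

Call an end *used* if its return arc is saturated. The algorithm is in *state $(j,t)$* if the following hold.

- The lane and return arcs of stages above $j$ are saturated. Stage $j$ carries $t-1$ arc-disjoint cycles. Each consists of a path of its lane arcs from $\sigma$ to an end other than $z_\tau$, followed by a return arc. The ramp parts of these cycles have $\alpha_1,\dots,\alpha_{t-1}$ arcs. There is no other flow.
- Used ends have been raised by two units. The hubs of stages $j,\dots,\tau-1$ and the sets $Y_{j'}$ with $j'>j$ have been raised by one. In the monotone variant, so has the predecessor of each used end on its tail. Nothing else has been raised.

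The scale starts in state $(\tau,1)$. In state $(j,t)$, the admissible arcs are:

1. the unsaturated lane arcs of stage $j$, which are bad unless they touch a hub;
2. the lane arcs of stages below $j$ that do not leave a hub, all of which are bad;
3. the ballast arcs, which are bad exactly in the stages up to $j$;
4. the trigger arcs leaving used ends and, in the basic variant, the arc from each used end back to its predecessor. None of these is bad.

No admissible arc enters a source or a used end, and none leaves an unused end.

Lemmas 5 and 6 identify the chains available in this state. Lemma 7 shows that each of them leads to the next state.

▶ **Lemma 5.** *In state $(j,t)$ we have $\lceil\sqrt k\,\rceil=L_{j,t}$.*

**Proof.** Write $L=L_j$. Summing (1) over stages $1,\dots,j$ gives $k=L^2$ in state $(j,1)$. Hence $k=L^2-\sum_{t'<t}L_{j,t'}$ in state $(j,t)$. This is $(L-i)^2-i$ for $t=2i+1$, and $(L-i)^2-L$ for $t=2i+2$. Since $2i+1\le\tau<L$, both values exceed $(L-i-1)^2$. In both cases $L_{j,t}=L-i$. ◀

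▶ **Lemma 6.** *In state $(j,t)$ the admissible graph is acyclic and the largest depth is $L_{j,t}$. Every admissible path with $L_{j,t}$ bad arcs consists of lane arcs of stage $j$, starts at its source, has $\alpha_t$ ramp arcs, and finishes at an unused end. This end is $z_\tau$ if and only if $t=\tau$.*

**Proof.** The *core* consists of the grid and the hubs of stage $j$. Give the vertices of $Z(x,y)$ the *rank* $y+jx$, and give $h_i$ the rank $i+\frac12$. A grid arc of stage $j'\le j$ increases $x$ by one and the rank by $j-j'$. An admissible core arc that touches a hub increases the rank by $\frac12$. So the core has no admissible cycle.

An admissible path can enter the core only from a ramp of stage $j$, or by a trigger arc from a used end. It can leave only into a tail of stage $j$, or into a hub of a lower stage, where it must stop. It cannot return. The admissible arcs outside the core form no cycle, and a path of them has fewer than $\tau<L_{j,t}$ bad arcs.

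Consider a path that meets the core. The hubs divide its grid arcs into *passes*, each with at most $q$ arcs. No pass follows $h_{jq}$, so the passes other than the last end at distinct hubs among $h_1,\dots,h_{jq-1}$. There are thus at most $jq$ passes, and at most $j\tau$ bad arcs in the core.

The unsaturated lane arcs of stage $j$ have equal in-degree and out-degree everywhere except at $\sigma$ and the ends. Hence an admissible path in the ramps extends back to $\sigma$. It has at most $\alpha_t$ bad arcs, with equality only if it starts at $\sigma$.

After the core, the path has at most three bad arcs if $t<\tau$, with equality only at an unused end other than $z_\tau$. If $t=\tau$ it has at most two, with equality only at $z_\tau$.

The three bounds sum to $L_{j,t}$. A path that attains them has $jq$ passes between $h_0$ and $h_{jq}$, so it visits every hub. Its pass between $h_{i-1}$ and $h_i$ has constant rank $i$, and therefore uses only arcs of stage $j$.

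Such a path exists. Leave $\sigma$ by an unsaturated arc $(\sigma,a_{t'})$ with $\alpha_{t'}=\alpha_t$. By the equality of degrees we can follow unsaturated lane arcs of stage $j$ to $h_{jq}$. Finish with a longest unused tail. ◀

▶ **Lemma 7.** *Under a chain-first rule, the iteration that starts in state $(j,t)$ makes a chain step. It leads to state $(j,t+1)$ if $t<\tau$, to state $(j-1,1)$ if $t=\tau$ and $j>1$, and otherwise to the end of the scale.*

**Proof.** By Lemmas 5 and 6 there is no cycle to cancel, a chain step is made, and the chain is a path from $\sigma$ to an end $z$ as in Lemma 6. Consider the distances from $z$ after the push.

The residual arcs leaving $z$ are its return arc, its trigger arcs if $z=z_\tau$, and the arc back to its predecessor. The return arc has length 2. The heads of the trigger arcs are at distance 1, and every residual arc leaving them has length 1. The arc to the predecessor has length 2, or 1 in the monotone variant. The only residual arc leaving the predecessor reverses another bad chain arc and has positive length.

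So $\delta(\sigma)=2$. The step raises $z$ by two units. It raises by one unit the heads of any trigger arcs leaving $z$ and, in the monotone variant, the predecessor of $z$. It raises nothing else.

Now $(z,\sigma)$ is admissible. Every other residual arc entering $\sigma$ has reduced cost $3>\epsilon$, so the return path is this single arc. The flow and potentials are those of the next state. If $(j,t)=(1,\tau)$, then all lane arcs are saturated and all sets $Y_{j'}$ have been raised, so no bad arc remains. ◀

There are $\tau^2=q^4$ states, which proves Theorem 4.

## 5 The Cut Rule

We obtain the $n^{2/3}$ bound by making two changes, shown in Algorithm 1. We score $S_j$ by all the bad arcs that enter it, and we use a chain only if it beats the best score.

Neither change suffices alone. With only the first, the rule is chain-first and Theorem 4 applies. With only the second, Theorem 1 still holds, because in Lemma 2 the chosen set scores $b_j\ge2j$ and the longest chain has $j$ bad arcs.

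**Algorithm 1** The cut rule.

```
function FIND-CUT-OR-CHAIN()
    D ← the largest depth
    for j = 1..D: B_j ← |{bad (v,w) : depth(v) < j ≤ depth(w)}|
    B ← max_j B_j
    if B ≥ D then return a set S_j with B_j = B
    else return an admissible path with D bad arcs
end function
```

▶ **Theorem 8.** *On simple unit capacity networks the cut rule takes $O(\lambda)$ iterations per scale and $O(\lambda m\log(nC))$ time. Its worst case is $\Theta(\lambda\log(nC))$ iterations.*

Prefix sums give all the $B_j$ in $O(m)$ time. An iteration reduces $k$ by at least $\max(B,D)$. By Lemma 9 this is at least $\sqrt k$, so $\sqrt k$ drops by at least $\frac12$ and at most $2\sqrt k$ iterations remain. It is also at least $k^2/(8n^2)$, so $1/k$ grows by at least $1/(8n^2)$. After $\lceil n^{2/3}\rceil$ iterations we therefore have $k\le8n^{4/3}$. This gives the upper bounds. Lemma 10 with $T=\Theta(\lambda)$ gives the lower bound.

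The count in Lemma 9 is the one used to bound the size of an acyclic flow in a simple graph; see [12].

▶ **Lemma 9.** *We have $BD\ge k$ and $B\ge k^2/(8n^2)$.*

**Proof.** Depth increases along every bad arc, so each bad arc enters one of $S_1,\dots,S_D$. Thus $BD\ge k$.

List the vertices by nondecreasing depth. The *span* of a bad arc is the difference between the positions of its endpoints. The graph is simple, so at most $n$ bad arcs have any given span. At least $k/2$ of them therefore have span above $k/(2n)$. It follows that some gap between consecutive positions is crossed by at least $k^2/(4n^2)$ bad arcs. If the vertex after this gap has depth $j$, each of these arcs enters $S_j$ or $S_{j+1}$. ◀

▶ **Lemma 10.** *For every $T\ge1$ and every power of two $C$, there is a simple network with $O(T^{3/2})$ vertices and $O(T^2)$ arcs, all of cost $-C$, on which the cut rule takes $T$ iterations in every scale.*

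**Proof.** Take $T+1$ layers of $\lceil\sqrt T\,\rceil$ vertices, with all arcs from each layer to the next. Suppose that a scale starts with zero flow and all reduced costs equal to $-2\epsilon$, as the first scale does. Each $S_j$ is a union of final layers, and $B\ge T\ge D$. So each iteration changes the reduced costs between one pair of consecutive layers to $-\epsilon$ and changes no others. After $T$ iterations the next scale starts in the same situation. ◀

## 6 A Lower Bound for a Single Cost Scale

We show that no selection rule improves on $\lambda$ iterations per scale. The argument applies to a wider class of methods and to larger capacities.

Fix $K\ge2$. A *round* starts with a pseudoflow $f$ that is $K\epsilon$-optimal with respect to $p$, and makes two changes.

1. It chooses potentials $p'$ for which $f$ is still $K\epsilon$-optimal. The function $p'-p$ must attain its maximum at every excess and its minimum at every deficit.
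2. It replaces $f$ by any pseudoflow that is $K\epsilon$-optimal with respect to $p'$.

A round may use unlimited computation. With $K=2$, a cycle canceling iteration under any rule takes at most two rounds. In the blocking flow algorithm of [9, Section 3], the initial saturation is one round, and so is each potential increase together with the following blocking flow.

▶ **Theorem 11.** *For all $F,U\ge1$ there is a simple network with $O(F+F^{3/2}/U^{1/2})$ vertices, $O(F+F^2/U)$ arcs, capacities at most $U$ and $C=O(F)$ with the following property. For $\epsilon=1$, the zero circulation is $2\epsilon$-optimal with respect to zero potentials, and reaching an $\epsilon$-optimal circulation from this state takes at least $F/(16K+4)$ rounds.*

For constant $K$, a budget of $O(n)$ vertices and $O(m)$ arcs gives $\Omega(\min(n,(mU)^{1/2},n^{2/3}U^{1/3}))$ rounds. This is $\Omega(\lambda)$ for $U=1$. The cycle canceling algorithm does reach this state, since its earlier scales have no bad arcs. For other methods the theorem concerns one scale started in the given state.

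The network resembles the hard instances for blocking flows [4, 5], with costs in place of path lengths. It has two terminals $x$ and $y$. For $1\le i\le F$, *probe $i$* is a path $x,v_i,y$ whose arcs have capacity one and costs $i$ and 0.

Let $q=\lceil\sqrt{F/U}\,\rceil$ and $L=4F+11$. The *bundle* consists of $q^2$ lanes from $y$ to $x$ through $L-1$ cells, as in Section 4.1. The first and last cells are wide and the others are narrow. Bundle arcs have capacity $U$ and cost $-2$. The bundle can carry $F$ units, and every path through it has $L$ arcs.

Call an arc *near* in a round if $|c_{p'}|\le K$. If both arcs of probe $i$ are near, then $|i-p'(x)+p'(y)|\le2K$. This holds for at most $4K+1$ probes in one round. So Lemmas 12 and 13 prove the theorem.

▶ **Lemma 12.** *Every 1-optimal circulation saturates more than $F/4$ probes.*

**Proof.** Suppose that a 1-optimal circulation $f$ saturates $\varphi\le F/4$ probes. Let $f^*$ be a circulation that saturates all of them. Then
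$$\operatorname{cost}(f)-\operatorname{cost}(f^*)\ge2L(F-\varphi)-F^2\ge\tfrac32LF-F^2 .$$
The difference $f^*-f$ is a residual circulation whose arc flows sum to at most $(F+\varphi)(L+2)$. By 1-optimality,
$$\operatorname{cost}(f)-\operatorname{cost}(f^*)\le\tfrac54F(L+2).$$
Together these give $L\le4F+10$, a contradiction. ◀

▶ **Lemma 13.** *If a probe is saturated at the end, then both of its arcs are near in some one round.*

**Proof.** A round can change the flow only on near arcs, because the old and new pseudoflows are both $K$-optimal with respect to $p'$. Suppose that the two arcs of probe $i$ are never near together.

Consider the last round that starts with both arcs empty. It saturates exactly one of them, say $e$, which is near. If $e=(x,v_i)$ then $v_i$ becomes an excess, and if $e=(v_i,y)$ it becomes a deficit. In either case the restriction on $p'-p$ prevents the next round from decreasing the reduced cost of $e$. That reduced cost stays at most $K$, since the reverse of $e$ is residual.

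So $e$ is near again, and the other arc stays empty. By the choice of the round, $e$ stays saturated. The same argument applies to every later round. Hence the other arc is never saturated, a contradiction. ◀
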